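# Bootstrap tests for normal errors and the validity of the subsequent F-test

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test for normal errors in a linear model is usually run in order to justify a t- or F-test. We determine when it does so, uniformly over all exchangeable error distributions and without moment assumptions. The null model contains an intercept, and all but $o(n)$ leverages are at most $1/2$. We show that the probability of accepting normality and then falsely rejecting $q$ linear restrictions is asymptotically at most the nominal level if $\delta_nD_n\to0$. Here $D_n\le4\sqrt q$ is an explicit measure of the imbalance of the design, and $\delta_n$ depends only on the test for normality. For bootstrap tests based on studentized residuals, $\delta_n=n^{-1/3}$ for the Cramér–von Mises statistic and $\delta_n=n^{-1/2}\log n$ for the Kolmogorov–Smirnov statistic. For the Wasserstein statistic the condition always holds. With $o(n^{5/6}/\log n)$ and $o(n/\log n)$ regressors, respectively, the condition is also necessary for the first two tests to control both tails of the F-statistic.

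AMS Classification: 62J05, 62J10, 62G10, 62F35

Keywords and Phrases: goodness-of-fit, preliminary test, parametric bootstrap, linear model, analysis of variance, uniform validity

## 1 Introduction

Consider the linear model

$$Y=X\beta+\varepsilon \tag{1.1}$$

with $n$ observations and $p$ regressors. Neumeyer, Dette and Nagel (2004) proved that the parametric bootstrap gives consistent goodness-of-fit tests for the distribution of the errors. Their motivation was the common advice to check this distribution before using methods that rely on it. Consistency does not show that the advice works. For each $n$ there are non-normal distributions which pass the check, and some of them might invalidate the analysis that follows. We study this question for the F-test, which includes the two-sided t-test.

Much is known about the F-test without a preliminary test. Box and Watson (1962) used permutations of the errors to relate its robustness to the leverages, and Atiqullah (1962) identified the role of balanced designs. Arnold (1980) proved asymptotic validity for small leverages and a fixed error distribution with finite variance. For many restrictions and suitable moment conditions see Calhoun (2011) and Anatolyev (2012). Xia, Feng, Feng, Xu and Samworth (2026) give a recent study of robustness and a review. Validity is not uniform in the error distribution, even for two large samples (see Section 4.1).

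The combination of the two tests has mostly been examined by simulation, often with discouraging conclusions [see Schucany and Ng (2006), Rochon, Gondan and Kieser (2012) and the survey of Shamsudheen and Hennig (2023)]. Albers, Boon and Kallenberg (2000) give a local theory of preliminary tests within parametric families. We know of no earlier result showing that a test for normality makes the F-test valid uniformly over all error distributions.

This paper proves such a result. Suppose that the null model contains an intercept and that all but $o(n)$ leverages are at most $1/2$. We attach a number $\delta_n$ to the test for normality. It bounds the share of the variance that outliers can carry without being noticed. We attach a number $D_n$ to the design and the hypothesis. If $\delta_nD_n\to0$, then on the event that normality is accepted the F-test behaves as it does for normal errors, in both level and power. For a hypothesis with $q$ restrictions this gives the following ranges.

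| Bootstrap test on studentized residuals | $\delta_n$ | Sufficient for every such design |
|---|---|---|
| Cramér–von Mises | $n^{-1/3}$ | $q=o(n^{2/3})$ |
| Kolmogorov–Smirnov | $n^{-1/2}\log n$ | $q=o(n/\log^2n)$ |
| Wasserstein | $(n\log n)^{-1/2}$ | every $q$ |

The first two ranges cannot be enlarged, even for independent identically distributed errors in a one-way layout.

Section 2 contains the positive results. Section 3 shows that $\delta_nD_n\to0$ is the exact condition for the first two tests, design by design, when $p=o(n^{5/6}/\log n)$ and $p=o(n/\log n)$, respectively. Examples follow in Section 4, and the proofs are collected in the Appendix.

## 2 Tests for normality which protect the F-test

### 2.1 The model and the two-stage procedure

The matrix $X$ is not random and has rank $p$. The hypothesis of interest is

$$H:\ X\beta\in L_0,$$

where $L_0$ is a subspace of codimension $q\ge1$ in the column space of $X$. All these objects may depend on $n$. Let $h_1,\dots,h_n$ be the leverages, that is, the diagonal entries of $X(X^TX)^{-1}X^T$. Let $M$ be the projection on the residual space, which has rank $r=n-p$. Let $P$ be the projection on the orthogonal complement of $L_0$ in the column space. With $|\cdot|$ the Euclidean norm, put

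$$\widehat\sigma^2=\frac{|MY|^2}{r},\qquad Q(Y)=\frac{|PY|^2}{q\,\widehat\sigma^2}.$$

We write $\mathrm{pv}(Y)$ for the p-value of $Q(Y)$ computed from the $F_{q,r}$ distribution. We use two assumptions.

[**A 1**] The space $L_0$ contains the constant vectors. The set $I=\{i:h_i\le1/2\}$ has $N=n-o(n)$ elements.

[**A 2**] The errors $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable.

The leverage condition holds for every design with $p=o(n)$, because $n-N\le2p$. It also holds whenever each row of $X$ occurs at least twice. Assumption [A 2] allows every i.i.d. law, including discrete laws and laws without a mean. Hypotheses about the intercept are excluded because of the obstruction found by Bahadur and Savage (1956).

A *test for normality* is given by an acceptance event $A_n\subset\{\widehat\sigma>0\}$ which depends only on $MY/\widehat\sigma$. We say that it *protects the F-test* if, under $H$,

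$$\sup_{\mathcal L(\varepsilon)}\ \sup_{0\le a\le b\le1}\Big\{\Pr\big(A_n,\ a\le \mathrm{pv}(Y)\le b\big)-(b-a)\Big\}\longrightarrow0, \tag{2.1}$$

where the first supremum is over all exchangeable laws. In particular, a statistician who uses the level $\alpha$ F-test only after accepting normality then makes a false rejection with probability at most $\alpha+o(1)$, whatever the errors are.

The design enters through

$$w_i=\sqrt q\Big(\frac{P_{ii}}q-\frac{M_{ii}}r\Big),\qquad D_n=\sup_{t>0}\Big\{t\,\#\{i:|w_i|>t\}+\Big|\sum_{i:|w_i|>t}w_i\Big|\Big\}. \tag{2.2}$$

Note that $\sum_iw_i=0$ and $D_n\le2\sum_i|w_i|\le4\sqrt q$. If $P$ and $M$ have constant diagonals, then $D_n=0$.

### 2.2 A general theorem

Let $U$ be the $N\times n$ matrix with entries $u_{ij}=M_{ij}/\sqrt{M_{ii}}$, $i\in I$. Up to a common scale factor, $UY$ is the vector of studentized residuals of the observations in $I$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. The next assumption describes what acceptance has to certify.

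[**A 3**] There are a constant $C$ and sequences $\rho_n\to0$, $\delta_n\to0$ with the following property for large $n$. On $A_n$ there is an $s\in(0,2\widehat\sigma]$ such that the empirical distribution function $G$ of the numbers $(UY)_i/s$ satisfies

$$\sup_y|G(y)-\Phi(y)|\le\rho_n,\qquad\int(|y|-t)_+^2\,dG(y)\le C\big(e^{-t^2/4}+\delta_n\big)\quad\text{for all }t\ge0 .$$

Let $s_\varepsilon^2=n^{-1}\sum_i(\varepsilon_i-\bar\varepsilon)^2$. Draw an independent standard normal sample and arrange it in the same rank order as $\varepsilon$, breaking ties at random. Call the resulting vector $Z$. By [A 2], $Z$ has independent standard normal coordinates and is independent of $s_\varepsilon$.

**Theorem 2.1** *Assume [A 1]–[A 3] and $\delta_nD_n\to0$. Then*

$$\sup_{\mathcal L(\varepsilon)}\ \sup_{\beta}\ E\Big[1_{A_n}\big|\mathrm{pv}(X\beta+\varepsilon)-\mathrm{pv}(X\beta+s_\varepsilon Z)\big|\Big]\longrightarrow0 .$$

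*In particular, the test protects the F-test.*

The supremum includes values of $\beta$ which violate $H$. The theorem therefore covers power as well as level.

### 2.3 Three bootstrap tests

Put $\widetilde\sigma^2=|UY|^2/N$, and let $\widehat F_n$ be the empirical distribution function of $(UY)_i/\widetilde\sigma$, $i\in I$. We consider

$$T^{KS}=\sup_y|\widehat F_n(y)-\Phi(y)|,\qquad T^{CM}=\Big(\int(\widehat F_n-\Phi)^2d\Phi\Big)^{1/2},\qquad T^{W}=\Big(\int_0^1(\widehat F_n^{-1}-\Phi^{-1})^2\Big)^{1/2}.$$

The last statistic measures the deviation in a normal quantile plot and is related to the Shapiro–Wilk statistic [see del Barrio, Cuesta-Albertos, Matrán and Rodríguez-Rodríguez (1999)].

Fix $\alpha_0\in(0,1)$. For normal errors each statistic $T$ is free of $\beta$ and of the error variance. Its parametric bootstrap $(1-\alpha_0)$-quantile $c_n$ is therefore the exact null quantile. The bootstrap test accepts on $A_n=\{\widetilde\sigma>0,\ T\le c_n\}$.

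**Theorem 2.2** *Assume [A 1] and [A 2].*

*(a) The three bootstrap tests satisfy [A 3] with*

$$\delta_n^{KS}=\frac{\log n}{\sqrt n},\qquad\delta_n^{CM}=n^{-1/3},\qquad\delta_n^{W}=\frac1{\sqrt{n\log n}}. \tag{2.3}$$

*Each protects the F-test if $\delta_nD_n\to0$. For the Wasserstein test this condition always holds.*

*(b) The Kolmogorov–Smirnov bootstrap test of Neumeyer, Dette and Nagel (2004), which uses all $n$ ordinary residuals $(MY)_i/\widehat\sigma$, protects the F-test whenever $p=o\big((n/\log n)^{2/3}\big)$.*

**Remark 2.3** **(a)** The first two statistics hardly react to a few outliers directly. They control outliers through the scale estimate. The rescaled residuals have mean square one, so any variance carried by outliers must be missing from the centre of the distribution. The number $\delta_n$ bounds the deficit that the test can overlook.

**(b)** Property (2.1) concerns a joint probability. We do not claim that the level conditional on acceptance tends to $\alpha$. It is at most $\alpha/\Pr(A_n)+o(1)$ if $\Pr(A_n)$ is bounded away from zero.

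**(c)** The constant $1/2$ in [A 1] is needed in our proof that normal residuals imply normal errors. We do not know whether it can be increased.

## 3 Necessity of the condition

**Theorem 3.1** *Let $L_0$ contain the constants. Consider the bootstrap test based on $T^{KS}$ with $p=o(n/\log n)$, or on $T^{CM}$ with $p=o(n^{5/6}/\log n)$. Let $\delta_n$ be given by (2.3).*

*(a) The test protects the F-test if and only if $\delta_nD_n\to0$.*

*(b) Suppose that for some $\lambda>0$ at least $\lambda n$ of the $w_i$ are not smaller than $a_n/(n\delta_n)$. Under $H$ put*

$$R_n(\alpha)=\sup\Pr\big(A_n,\ \mathrm{pv}(Y)\le\alpha\big),$$

*where the supremum is over i.i.d. errors with a smooth symmetric density and variance one. If $\liminf a_n>0$, then $\liminf R_n(\alpha)>\alpha$ for all sufficiently small $\alpha>0$. If $a_n\to\infty$, then*

$$\liminf_{n\to\infty}R_n(\alpha)\ge\frac{\lambda(1-\alpha_0)}{e}\qquad\text{for every }\alpha\in(0,1).$$

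The unfavourable errors are obtained by removing a variance of order $\delta_n$ from the normal tails and giving it to a few outliers.

## 4 Examples

### 4.1 A single restriction

Compare two samples of sizes $m$ and $n-m$, where $m\to\infty$ and $m/n\to0$. For Bernoulli errors with success probability $0.17/m$, the statistic $Q$ converges in distribution to $(\Pi-0.17)^2/0.17$, where $\Pi$ is Poisson with mean $0.17$. The 5% test then rejects with limiting probability $1-e^{-0.17}>0.15$, although all leverages tend to zero.

After any of the three tests of Section 2.3, the worst-case probability of a false rejection is at most $0.05+o(1)$. The same holds for every fixed $q$ and every design with $p=o(n)$ and an intercept in the null model. It holds even if the estimated contrast is dominated by one observation, so that no central limit theorem applies.

### 4.2 The one-way layout

For the hypothesis of equal group means we have $q=p-1$ and

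$$w_i=\sqrt q\,\Big(\frac1q+\frac1r\Big)\Big(h_i-\frac pn\Big).$$

If all groups have the same size $m\ge2$, then $D_n=0$. All three tests protect the F-test, however many groups there are.

Now let the groups have sizes $m\ge2$ and $2m$, with the proportion of observations in the smaller groups tending to $\lambda\in(0,1)$. All $|w_i|$ are of order $\sqrt q/n$, so that $D_n\asymp\sqrt q\asymp\sqrt{n/m}$. The Wasserstein test always protects the F-test. Within the ranges of Theorem 3.1,

- the Kolmogorov–Smirnov test protects it if and only if $m/\log^2n\to\infty$;
- the Cramér–von Mises test protects it if and only if $m/n^{1/3}\to\infty$.

Suppose that the respective ratio tends to zero, $\lambda=0.9$ and $\alpha_0=0.05$. Then there are i.i.d. errors for which acceptance followed by a false rejection has limiting probability above $0.31$, at every nominal level.

## A Appendix: Proofs

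We write $K$ and $c$ for positive constants which may change from line to line. For $a\in\mathbb R^n$ let $\|a\|=|a|/\sqrt n$, let $\bar a$ be the mean of its entries, and let $a_\pi=(a_{\pi(i)})_i$. Powers of vectors are taken entrywise. The Wasserstein distance of order $k$ is $W_k$, and $\|\cdot\|_F$ is the Frobenius norm.

The rows of $U$ are unit vectors with $u_{ii}^2=1-h_i\ge1/2$. The operator norm of $U$ is at most $\sqrt2$, and $r\ge N/2$. The matrix

$$B=\sqrt q\,(P/q-M/r)$$

has diagonal $w$, annihilates constants and satisfies $\|B\|_F^2=1+q/r\le4$ for large $n$.

### A.1 An auxiliary result

Let $\pi$ be a uniform random permutation. By the variance formula of Hoeffding (1951),

$$E\sum_ia_{i\pi(i)}=\frac1n\sum_{i,j}a_{ij},\qquad\operatorname{Var}\sum_ia_{i\pi(i)}\le\frac1{n-1}\sum_{i,j}a_{ij}^2. \tag{A.1}$$

**Proposition A.1** *If $n\ge4$ and $\bar a=\bar b=0$, then for every matrix $\Gamma$*

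$$E\Big(\sum_{i\ne j}\Gamma_{ij}a_{\pi(i)}b_{\pi(j)}\Big)^2\le K\|\Gamma\|_F^2\|a\|^2\|b\|^2 .$$

**Proof:** Consider pairs $i\neq j$ and $k\ne l$ which involve $d\in\{2,3,4\}$ different indices. The expectation of $a_{\pi(i)}b_{\pi(j)}a_{\pi(k)}b_{\pi(l)}$ is a sum over $d$ different indices, divided by $n(n-1)\cdots(n-d+1)$. Inclusion–exclusion writes this sum in terms of boundedly many products of unrestricted sums. Products containing $\sum a_i$ or $\sum b_i$ vanish. The others are $\sum a_i^2b_i^2$, $(\sum a_ib_i)^2$ and $|a|^2|b|^2$, each at most $|a|^2|b|^2$. The expectation is therefore $O(n^{2-d})\|a\|^2\|b\|^2$. The sum of $|\Gamma_{ij}\Gamma_{kl}|$ over these pairs is $O(n^{d-2})\|\Gamma\|_F^2$. □

### A.2 Proof of Theorem 2.1

We condition on the ordered errors, as in Box and Watson (1962), and couple through ranks, in the manner of Hájek (1961). By invariance we may assume that $\varepsilon=x_\pi$, where $x$ is a deterministic nondecreasing vector with $\bar x=0$ and $\|x\|=1$.

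Take arbitrary sequences of such vectors and of parameters $\beta$. It suffices to show that every subsequence along which $\Pr(A_n)\ge c_0>0$ has a further subsequence along which the two p-values differ by $o_P(1)$. Since $D_n/n\to0$, we may assume $\delta_n\ge1/n$.

*Step 1: tails of the errors.* We show that for large $n$

$$\frac1n\sum_j(|x_j|-t)_+^2\le K\big(e^{-ct^2}+\delta_n\big)\qquad\text{for all }t\ge0. \tag{A.2}$$

Fix $t$ and put $v_j=\operatorname{sign}(x_j)(|x_j|-t)_+$. We may assume $v\ne0$. We have $v_jx_j\ge0$ and $\sum_jv_jx_j=|v|^2+t\sum_j|v_j|$. Write

$$\sum_{i\in I}v_{\pi(i)}(Mx_\pi)_i=\sum_{i\in I}M_{ii}v_{\pi(i)}x_{\pi(i)}+v_\pi^T\Gamma x_\pi,\qquad\Gamma_{ij}=M_{ij}1\{i\in I,\ j\ne i\}. \tag{A.3}$$

Apply Markov's inequality to $\sum_{i\notin I}v_{\pi(i)}x_{\pi(i)}$. It shows that the first term on the right is at least $\frac14\sum_jv_jx_j$, except with probability $2(1-N/n)$.

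The matrix $\Gamma$ has $\|\Gamma\|_F^2\le n$ and operator norm at most $2$. Using Proposition A.1 for $v-\bar v$ and (A.1) for the constant part, we get

$$E(v_\pi^T\Gamma x_\pi)^2\le Kn(\|v\|^2+\bar v^2)\le K|v|^2.$$

Hence $|v_\pi^T\Gamma x_\pi|\le K|v|$, except with probability $c_0/2$.

On $A_n$ we have $s\le2\sqrt{n/r}\le4$. With $z_i=(Ux_\pi)_i/s$ this gives

$$|(Mx_\pi)_i|\le4|z_i|\le t/4+4(|z_i|-t/16)_+ .$$

By [A 3], the left side of (A.3) is then at most $\frac t4\sum_j|v_j|+K|v|\{n(e^{-ct^2}+\delta_n)\}^{1/2}$.

For large $n$, not depending on $t$, the three bounds hold together with positive probability. They imply $|v|\le K+K\{n(e^{-ct^2}+\delta_n)\}^{1/2}$. This inequality is deterministic and proves (A.2).

*Step 2: the errors are approximately normal.* By (A.2), along a subsequence the empirical law of $x$ converges in $W_2$ to a sub-Gaussian law $\nu$ with mean zero and variance one. We claim that $\nu$ is normal.

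Let $\xi$ be an i.i.d. sample from $\nu$ with ranks $\pi$. Then $\|x_\pi-\xi\|=o_P(1)$. Let $\psi$ be a bounded function with two bounded derivatives. Changing $\xi_j$ by $\Delta_j$ changes $\sum_i\psi((U\xi)_i)$ by

$$\Delta_j\,(U^T\psi'(U\xi))_j+O(\Delta_j^2).$$

Take $\Delta_j=\xi_j'-\xi_j$ for an independent copy $\xi'$. The Efron–Stein inequality bounds the variance of the sum by $Kn(1+E\max_j\Delta_j^2)=o(n^2)$.

Along a further subsequence the average of the laws of $(U\xi)_i$, $i\in I$, converges to a law $\nu^*$. All moments converge too, because the rows of $U$ are unit vectors. By the variance bound, the empirical law of $Ux_\pi$ converges weakly to $\nu^*$ in probability. On $A_n$ it is within Kolmogorov distance $\rho_n$ of some $\mathcal N(0,s^2)$ with $s\le4$. Since $\nu^*$ has variance one, $\nu^*=\mathcal N(0,1)$.

Suppose that $\nu$ is not normal. Let $k\ge3$ be the first order at which its cumulant $\kappa_k$ is nonzero. The $k$th moment of $(U\xi)_i$ differs from the normal moment by $\kappa_k\sum_ju_{ij}^k$. Therefore

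$$\frac1N\sum_{i\in I}\sum_ju_{ij}^k\longrightarrow0 .$$

For even $k$ this contradicts $u_{ii}^2\ge1/2$. For odd $k$ put $m_i=\max_{j\ne i}(-u_{ij})_+\le2^{-1/2}$. Then

$$\sum_ju_{ij}^k\ge2^{-k/2}-\tfrac12m_i^{k-2}\ge0 .$$

Thus $m_i=2^{-1/2}+o(1)$ for all but $o(n)$ indices. Each of these rows is within distance $o(1)$ of a vector whose only nonzero entries are $2^{-1/2}$ and $-2^{-1/2}$. So $\nu^*$ is the law of $(\xi_1-\xi_2)/\sqrt2$. By Cramér's decomposition theorem $\nu$ is normal, a contradiction.

*Step 3: comparison of quadratic forms.* Write $Z=\bar Z+s_Zg_\pi$, where $g$ is nondecreasing and independent of $\pi$, with $\bar g=0$ and $\|g\|=1$. Step 2 gives $\|x-g\|=o_P(1)$.

Let $y$ be the vector $x$ clipped at $\pm t_n$, where $t_n=\delta_n^{-1/4}$, and put $b=x^2-y^2\ge0$. From (A.2) with $t=t_n/2$ we get $\bar b\le K\delta_n$. For fixed $L$, (A.2) also gives

$$\frac1n\sum_j(|y_j|-L)_+^4=\frac{12}n\sum_j\int_L^{t_n}(t-L)(|y_j|-t)_+^2\,dt\le K\int_L^\infty te^{-ct^2}dt+K\delta_n^{1/2}.$$

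Hence the empirical law of $y$ converges to $\mathcal N(0,1)$ in $W_4$, and $\|y^2-g^2\|=o_P(1)$. Now

$$x_\pi^TBx_\pi-g_\pi^TBg_\pi=\sum_{i\ne j}B_{ij}(x-g)_{\pi(i)}(x+g)_{\pi(j)}+\sum_iw_i(y^2-g^2)_{\pi(i)}+\sum_iw_ib_{\pi(i)} .$$

The first sum is $o_P(1)$ by Proposition A.1. The second is $o_P(1)$ by (A.1), since $\sum w_i=0$ and $|w|\le2$.

For the third sum put $a_{ij}=w_ib_j1\{|w_i|b_j\le1\}$. By (2.2), it differs from $\sum_ia_{i\pi(i)}$ with probability at most $D_n\bar b$, and $|E\sum_ia_{i\pi(i)}|\le D_n\bar b$. Moreover

$$\sum_iw_i^21\{|w_i|\le t\}\le\int_0^t2u\,\#\{i:|w_i|>u\}\,du\le2D_nt,$$

so (A.1) bounds the variance by $4D_n\bar b$. As $D_n\bar b\to0$, the third sum is $o_P(1)$ too. Since $s_Z\to1$ in probability and $Z^TBZ=O_P(1)$, we conclude that

$$x_\pi^TBx_\pi=Z^TBZ+o_P(1).$$

*Step 4: the p-values.* With $\mu=PX\beta$,

$$\sqrt q\,\{Q(X\beta+\varepsilon)-1\}=\frac{\varepsilon^TB\varepsilon+(|\mu|^2+2\mu^T\varepsilon)/\sqrt q}{|M\varepsilon|^2/r}. \tag{A.4}$$

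The denominator tends to one in probability for $\varepsilon=Z$, and hence also for $\varepsilon=x_\pi$. By (A.1), $\mu^T(x_\pi-Z)=o_P(1)|\mu|$.

If $|\mu|^2/\sqrt q$ is bounded, the two versions of (A.4) differ by $o_P(1)$. If it tends to infinity, both tend to infinity. The null laws of (A.4) for normal errors are tight, and their subsequential limits are continuous, being normal or shifted and scaled chi-square. In both cases the p-values therefore differ by $o_P(1)$.

Under $H$ and on $A_n$ the second p-value equals $\mathrm{pv}(Z)$, which is uniformly distributed. This gives (2.1). □

### A.3 The residual process for normal errors

Let $Z$ now be any standard normal vector. Put $g=UZ$, and let $G^0$ be the empirical distribution function of $g$. The covariance matrix $R=UU^T$ has unit diagonal and operator norm at most $2$. For such Gaussian vectors, Theorem 1 of Chen, Dafnis and Paouris (2015) gives

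$$E\prod_if_i(g_i)\le\prod_i\{Ef_i^2(g_i)\}^{1/2}\qquad\text{for all measurable }f_i\ge0.$$

Let $|f_i|\le1$, $S=\sum_i\{f_i(g_i)-Ef_i(g_i)\}$ and $v\ge\sum_iEf_i^2(g_i)$. Applied to $e^{uf_i}$, the inequality yields $Ee^{uS}\le e^{2u^2v}$ for $|u|\le1/2$. Hence

$$\operatorname{Var}S\le4v,\qquad\Pr(|S|>x)\le2\exp\{-\min(x^2/(8v),\ x/4)\}. \tag{A.5}$$

**Proposition A.2** *Assume [A 1] and normal errors.*

*(a) $T^{CM}\le T^{KS}=O_P(n^{-1/2})$ and $(T^W)^2=O_P((n\log n)^{-1/2})$. The process $\sqrt N(G^0-\Phi)\circ\Phi^{-1}$ is asymptotically equicontinuous. The statistic in Theorem 2.2(b) is $O_P(n^{-1/2}+p/n)$.*

*(b) If $p=o(n)$, then $\sqrt n\,T^{KS}$ and $\sqrt n\,T^{CM}$ have continuous limit distributions.*

**Proof:** (a) Split the line into $2^k$ intervals of equal normal probability, $k\le\log_2N$. By (A.5), the expected maximum of the absolute centred counts is at most $K\{(Nk2^{-k})^{1/2}+k\}$. Summing over $k$, and using monotonicity below the finest level, gives $\sup|G^0-\Phi|=O_P(n^{-1/2})$. The tail of the same sum gives equicontinuity. Also $\widetilde\sigma^2=1+O_P(n^{-1/2})$, which proves the bound for $T^{KS}$.

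The same argument applies to the ordinary residuals $\sqrt{M_{ii}}\,g_i$, $i\in I$, with $\Phi$ replaced by their average distribution function. That function is within $O(p/n)$ of $\Phi$, at most $2p$ indices lie outside $I$, and $\widehat\sigma=1+O_P(n^{-1/2})$. This proves the last assertion of (a).

For $T^W$, work on the event $\sup|G^0-\Phi|\le a:=Kn^{-1/2}$. Clip both laws at $\pm t$, where $\bar\Phi(t)=a$. The squared $W_2$-cost of clipping has expectation at most $Ka/t^2$. The clipped quantile functions differ by at most $a/\varphi(t)\le1/t$. Their $L^1$-distance is at most $\int|G^0-\Phi|$, which is $O_P(n^{-1/2})$ by the variance bound in (A.5). Thus $W_2^2(G^0,\Phi)=O_P(n^{-1/2}/t)$, with $t\asymp\sqrt{\log n}$. Division by $\widetilde\sigma$ changes $W_2$ by $O_P(n^{-1/2})$.

(b) Let $H_k$ be the orthonormal Hermite polynomials. Since $\sum_{i\ne j}M_{ij}^2\le p$, for $k\ge2$ we have

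$$E\Big(\sum_{i\in I}\{H_k(g_i)-H_k(Z_i)\}\Big)^2=\sum_{i,j\in I}\big(R_{ij}^k-2u_{ij}^k+1\{i=j\}\big)\le Kp+2\min(n,kp).$$

Since $M$ annihilates constants,

$$E\Big(\sum_{i\in I}g_i\Big)^2\le\sum_{i\in I}(M_{ii}^{-1/2}-1)^2+(n-N)\le Kp.$$

Expand $1\{\cdot\le y\}$ in Hermite polynomials, use the case $k=2$ for $\widetilde\sigma^2$, and apply equicontinuity. We obtain, uniformly in $y$,

$$\sqrt N\{\widehat F_n(y)-\Phi(y)\}=\frac1{\sqrt N}\sum_{i\in I}\Big[1\{Z_i\le y\}-\Phi(y)+\varphi(y)Z_i+\tfrac12y\varphi(y)(Z_i^2-1)\Big]+o_P(1).$$

The limit is a nonzero centred Gaussian element of a separable Banach space. The norm of such an element has a continuous distribution [Tsirelson (1975)]. □

### A.4 Proof of Theorem 2.2

(a) Take $s=\widetilde\sigma$, which is at most $2\widehat\sigma$ for large $n$, so that $G=\widehat F_n$. By Proposition A.2, $c_n\to0$ for each test. This gives the first condition in [A 3].

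If $\int y^2dG\le1$, integration by parts in $\int\min(y^2,t^2)\,d(\Phi-G)$ shows that

$$\int(|y|-t)_+^2dG\le\int(y^2-t^2)_+dG\le4\bar\Phi(t)+J(t),\qquad J(t)=2\int_{-t}^t|y|\,|G-\Phi|\,dy .$$

The left side decreases in $t$, while $J$ increases. For any $t_0$ and all $t$, the left side is therefore at most $4\bar\Phi(t)+4\bar\Phi(t_0)+J(t_0)$.

For the Kolmogorov–Smirnov test, $J(t_0)\le2t_0^2c_n$ and $c_n=O(n^{-1/2})$. Choose $t_0^2=\log n$.

For the Cramér–von Mises test, the Cauchy–Schwarz inequality and $\int_0^{t_0}y^2/\varphi(y)\,dy\le t_0/\varphi(t_0)$ give $J(t_0)\le Kc_n\{t_0/\varphi(t_0)\}^{1/2}$. Choose $t_0$ with $\varphi(t_0)/t_0=n^{-1/3}$. Then $\bar\Phi(t_0)$ and $J(t_0)$ are both $O(n^{-1/3})$.

For the Wasserstein test we have directly $\int(|y|-t)_+^2dG\le2\int(|y|-t)_+^2d\Phi+2c_n^2$.

This proves [A 3] with the values (2.3). The remaining statements follow from Theorem 2.1 and $D_n\le4\sqrt n$.

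(b) The ordinary standardized residuals have mean square $r/n\le1$. The Kolmogorov–Smirnov bound above therefore applies to them with $\delta_n=(n^{-1/2}+p/n)\log n$. We have $|(UY)_i|\le\sqrt2|(MY)_i|$, and $h_i\le\sqrt{p/n}$ for all but $o(n)$ indices. Hence [A 3] holds with $s=\widehat\sigma$. Finally $\delta_nD_n\le4\delta_n\sqrt p\to0$. □

### A.5 Errors which pass the test

Assume the setting of Theorem 3.1 and fix $\eta\in(0,1)$. Put

$$(\tau,\theta)=\big(\tfrac12,\ \eta n^{-1/2}\big)\ \text{ for }T^{KS},\qquad(\tau,\theta)=\big((\log n)^{-1/2},\ \eta n^{-1/3}\big)\ \text{ for }T^{CM}.$$

Write a standard normal vector as $\varepsilon^0=\tau Z+V^0$, where $V^0$ is independent of $Z$ with i.i.d. $\mathcal N(0,1-\tau^2)$ entries. Define $z$ by $\Pr(|V_1^0|>z)=\theta$, so that $z^2\asymp\log n$.

Let $f$ be the odd function with $f(v)=v$ on $[0,z]$ and $f(v)=(z-L(v-z))_+$ for $v>z$. Here $L=z^2$ for $T^{KS}$ and $L=0$ for $T^{CM}$. Put $V_i=f(V_i^0)$. The variance removed is

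$$\gamma=E(V_1^0)^2-EV_1^2\asymp\eta\delta_n,$$

since it is of order $\theta z^2$ in the first case and of order $\theta$ in the second. Also $E(V_1-V_1^0)^2\le\gamma$ and $E(V_1-V_1^0)^4\to0$. The restriction on $p$ means that

$$\gamma p/\tau^2=o(\sqrt n). \tag{A.6}$$

Let $1\le\ell=o(\sqrt n)$ and $b=\gamma n/\ell$. Independently choose a uniform random set $\mathcal J$ of $\ell$ indices. Let the vector $\omega$ have entries $\pm\sqrt b$ on $\mathcal J$, with independent fair signs, and vanish elsewhere. The vector

$$\varepsilon=\tau Z+V+\omega$$

is exchangeable.

**Proposition A.3** *There is a constant $K_0$, not depending on $\eta$, such that*

$$T(\varepsilon)\le T(\varepsilon^0)+\frac{K_0\eta+o_P(1)}{\sqrt n},\qquad\varepsilon^TB\varepsilon=\varepsilon^{0T}B\varepsilon^0+b\sum_{j\in\mathcal J}w_j+o_P(1).$$

**Proof:** *Quadratic forms.* For symmetric matrices $\Gamma$,

$$\varepsilon^T\Gamma\varepsilon-\varepsilon^{0T}\Gamma\varepsilon^0=-\gamma\operatorname{tr}\Gamma+b\sum_{j\in\mathcal J}\Gamma_{jj}+o_P(\|\Gamma\|_F). \tag{A.7}$$

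Indeed, replacing $V^0$ by $V$ contributes a term with mean $-\gamma\operatorname{tr}\Gamma$ and variance at most $K\|\Gamma\|_F^2\{E(V_1-V_1^0)^4\}^{1/2}$. The cross term with $\omega$ and the off-diagonal part of $\omega^T\Gamma\omega$ are centred with variance $O(\gamma\|\Gamma\|_F^2)$.

The choice $\Gamma=B$ proves the second assertion. For $\Gamma=U^TU$ we have $|\Gamma_{jj}-1|\le2h_j$ and $\|\Gamma\|_F\le2\sqrt n$. Since $b\ell=\gamma n$, the right side of (A.7) is then $O_P(\gamma p)+o_P(\sqrt n)$. The two scale estimates therefore satisfy

$$\widetilde\sigma-\widetilde\sigma_0=o_P(n^{-1/2}). \tag{A.8}$$

*Fluctuations.* Let $G$ and $G^0$ be the empirical distribution functions of $U\varepsilon$ and $U\varepsilon^0$. We show that

$$\sup_y\big|G(y)-G^0(y)-\{E(G(y)\mid\omega)-\Phi(y)\}\big|=o_P(n^{-1/2}). \tag{A.9}$$

Put $m=U(V+\omega)$ and $m^0=UV^0$. Then $E(|m-m^0|^2\mid\omega)\le4\gamma n$.

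First condition on $V^0$ and $\omega$. For each $y$, inequality (A.5) applies to $N\{G(y)-G^0(y)\}$ with

$$v=\sum_i|m_i-m_i^0|/\tau=O_P(n^{9/10}).$$

Take a grid of $O(n)$ points between which the conditional means of $G$ and $G^0$ increase by at most $1/n$. By (A.5), the largest $G^0$-mass of a cell is $O_P(\log n/n)$. A union bound and monotonicity show that $G-G^0$ is uniformly within $o_P(n^{-1/2})$ of its conditional mean $\Psi/N$, where

$$\Psi=\sum_i\{\chi(m_i)-\chi(m_i^0)\},\qquad\chi(a)=\Phi((\cdot-a)/\tau)-\Phi(\cdot/\tau).$$

We regard $\chi$ as a map into the Sobolev space $H^1(\mathbb R)$, whose norm $\|\cdot\|_*$ dominates the supremum norm. Its first two derivatives are bounded by $K\tau^{-3}$. With $\Lambda_j=\sum_iu_{ij}\chi'(m_i)$ and $\Lambda_j^0=\sum_iu_{ij}\chi'(m_i^0)$,

$$\frac{\partial\Psi}{\partial V_j^0}=f'(V_j^0)(\Lambda_j-\Lambda_j^0)+\{f'(V_j^0)-1\}\Lambda_j^0 .$$

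The bound on the operator norm of $U$ gives

$$\sum_j\|\Lambda_j-\Lambda_j^0\|_*^2\le K\tau^{-6}|m-m^0|^2,\qquad\sum_j\|\Lambda_j^0\|_*^2\le K\tau^{-6}n.$$

Moreover, $\Lambda_j^0$ is Lipschitz in $V_j^0$ with constant $K\tau^{-3}$. Replacing $V_j^0$ by an independent copy in $\Lambda_j^0$ yields

$$E\big[1\{|V_j^0|>z\}\|\Lambda_j^0\|_*^2\big]\le2\theta E\|\Lambda_j^0\|_*^2+K\tau^{-6}\theta z^2 .$$

By the Gaussian Poincaré inequality, the variance of $\Psi$ in $H^1$ given $\omega$ is at most $K(1+L)^2\tau^{-6}(\gamma+\theta z^2)n=o(n)$. This proves (A.9).

*The mean.* Put $d=U\omega$, and let $G_i$ be the distribution function of $(U(\tau Z+V))_i$. Then $E(G(y)\mid\omega)=N^{-1}\sum_iG_i(y-d_i)$.

If $|\psi''|\le\tau^{-2}$, the even part of $\psi$ has derivative bounded by $\tau^{-2}|x|$. By symmetry and $|V_j|\le|V_j^0|$ it follows that $|E\psi(uV_j)-E\psi(uV_j^0)|\le u^2\gamma/\tau^2$. Replacing $V_j$ by $V_j^0$ for one $j\ne i$ at a time, we obtain

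$$G_i=\Phi+\Delta_i+O(\gamma h_i/\tau^2),\qquad\Delta_i(y)=\Pr(u_{ii}V_i+\zeta_i\le y)-\Pr(u_{ii}V_i^0+\zeta_i\le y).$$

Here $\zeta_i$ is centred normal, independent of $V_i^0$, with variance at most $\tau^2+h_i$. Clearly $|\Delta_i|\le\theta$.

The random signs give $E\sum_{i\in I\setminus\mathcal J}d_i^2\le\gamma p$. With $1_{\mathcal J\cap I}$ denoting the indicator vector of $\mathcal J\cap I$, they also give

$$E\Big(\sum_{i\in I\setminus\mathcal J}d_i\Big)^2\le2\gamma|U^T1_I|^2+2b\,E|U^T1_{\mathcal J\cap I}|^2\le8\gamma n.$$

By Taylor's formula, $N^{-1}\sum_i\Phi(y-d_i)$ is uniformly within $O_P\{(\ell+\sqrt{\gamma n}+\gamma p)/n\}$ of $\Phi(y)$. Together with (A.6) and (A.9), this yields uniformly in $y$

$$G(y)=G^0(y)+\bar\Delta(y)+o_P(n^{-1/2}),\qquad\bar\Delta(y)=\frac1N\sum_{i\in I}\Delta_i(y-d_i).$$

By (A.8) and equicontinuity,

$$G(\widetilde\sigma y)=G^0(\widetilde\sigma_0y)+\bar\Delta(\widetilde\sigma y)+o_P(n^{-1/2}).$$

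For $T^{KS}$ the assertion now follows from $|\bar\Delta|\le\theta=\eta/\sqrt n$.

For $T^{CM}$, there are $O_P(\ell+p/\tau^2)$ indices with $h_i>\tau^2$ or $|d_i|>\tau$. By (A.6) they contribute $o_P(n^{-1/2})$ to $\bar\Delta$. For the other indices we use

$$|\Delta_i(y-d_i)|\le\theta\Pr(|y-d_i-\zeta_i|\ge u_{ii}z).$$

Since $\tau\asymp1/z$ and $\theta=2\bar\Phi(z+O(1/z))$, we get

$$\int\Delta_i(y-d_i)^2d\Phi(y)\le2\theta^2\,\bar\Phi\Big(\frac{z\sqrt{1-\tau^2}-\tau}{\sqrt{1+2\tau^2}}\Big)=2\theta^2\,\bar\Phi\big(z-O(1/z)\big)\le K\theta^3=\frac{K\eta^3}n .$$

Replacing $y$ by $\widetilde\sigma y$ changes $\int\bar\Delta^2d\Phi$ by $O_P(\theta^2n^{-1/2})=o_P(1/n)$. The triangle inequality completes the proof. □

### A.6 Proof of Theorem 3.1

Let $E_n=\{T(\varepsilon^0)\le c_n-2K_0\eta/\sqrt n\}$. By Proposition A.2(b), $\liminf\Pr(E_n)$ tends to $1-\alpha_0$ as $\eta\to0$. Fix $\eta$ so that it is positive. By Proposition A.3, $\Pr(E_n\setminus A_n)\to0$.

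Put $S_n=b\sum_{j\in\mathcal J}w_j$. Under $H$, formula (A.4) and $\|\varepsilon-\varepsilon^0\|=o_P(1)$ give

$$\sqrt q\,\{Q(Y)-1\}=\{1+o_P(1)\}\{\varepsilon^{0T}B\varepsilon^0+S_n+o_P(1)\}.$$

The event $E_n$ depends only on the direction of $M\varepsilon^0$. Hence $E_n$, $\varepsilon^{0T}B\varepsilon^0$ and $S_n$ are independent. If $q\to\infty$, then $\varepsilon^{0T}B\varepsilon^0$ is asymptotically $\mathcal N(0,2)$. In that case, for $a>0$ and $\bar\Phi(z_\alpha)=\alpha$,

$$\Pr(A_n,\ \mathrm{pv}(Y)\le\alpha)\ge\Pr(E_n)\Pr(S_n\ge a)\,\bar\Phi(z_\alpha-a/\sqrt2)-o(1). \tag{A.10}$$

The same bound holds for the event $\mathrm{pv}(Y)\ge1-\alpha$, with $\Pr(S_n\le-a)$ on the right. Note that $\bar\Phi(z_\alpha-a/\sqrt2)/\alpha\to\infty$ as $\alpha\to0$.

(a) Sufficiency is part of Theorem 2.2. Suppose that $\delta_nD_n\ge c$ along a subsequence. Then $q\to\infty$, and $\gamma D_n$ is bounded away from zero.

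Choose $t=t_n$ at which the expression in braces in (2.2) is at least $D_n/2$. That expression is at most $nt$, because $\sum w_i=0$. It is also at most $2|w|^2/t\le8/t$. Thus $\gamma nt$ is bounded away from zero and $t=O(\delta_n)$. Take

$$\ell=\lceil\gamma nt\rceil=O(n\delta_n^2)=o(\sqrt n).$$

Then $bt\in[c',1]$ for some $c'>0$.

Since $\ell^2/n\to0$, we may treat $S_n$ as a sum of $\ell$ independent copies of $bw_{j^*}$, with $j^*$ uniform on $\{1,\dots,n\}$. Suppose that $S_n\to0$ in probability. The summands are identically distributed, so they are then asymptotically negligible. The degenerate convergence criterion for triangular arrays, with truncation at $bt$, gives

$$\frac\ell n\,\#\{i:|w_i|>t\}\to0,\qquad\frac{\ell b}n\sum_{i:|w_i|\le t}w_i\to0 .$$

As $\ell/n\ge\gamma t$ and $\ell b/n=\gamma$, this implies $\gamma D_n\to0$, a contradiction.

Hence for some $a>0$, along a further subsequence, one of $\Pr(S_n\ge a)$ and $\Pr(S_n\le-a)$ is bounded away from zero. For small $\alpha$, (A.10) or its counterpart contradicts (2.1).

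(b) Here $q\to\infty$, because $\lambda a_n/\delta_n\le\sum_i|w_i|\le2\sqrt q$. Let the $\omega_i$ be independent, equal to $\pm\sqrt{\gamma n}$ with probability $1/(2n)$ each and zero otherwise. The errors $\tau Z_i+V_i+\omega_i$ are then i.i.d. with a smooth symmetric density and variance one.

With probability tending to $1/e$ exactly one $\omega_i$ is nonzero. Given this event, we have the construction of Section A.5 with $\ell=1$, and $\Pr(S_n\ge c\eta a_n)\ge\lambda$. The first assertion follows from (A.10). If $a_n\to\infty$, let first $n\to\infty$, then $a\to\infty$ and finally $\eta\to0$ in (A.10). This gives the bound $\lambda(1-\alpha_0)/e$. □

## References

W. Albers, P. C. Boon and W. C. M. Kallenberg (2000). Size and power of pretest procedures. Ann. Statist. 28, 195–214.

S. Anatolyev (2012). Inference in regression models with many regressors. J. Econometrics 170, 368–382.

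S. F. Arnold (1980). Asymptotic validity of F tests for the ordinary linear model and the multiple correlation model. J. Amer. Statist. Assoc. 75, 890–894.

M. Atiqullah (1962). The estimation of residual variance in quadratically balanced least-squares problems and the robustness of the F-test. Biometrika 49, 83–91.

R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122.

E. del Barrio, J. A. Cuesta-Albertos, C. Matrán and J. M. Rodríguez-Rodríguez (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. Ann. Statist. 27, 1230–1239.

G. E. P. Box and G. S. Watson (1962). Robustness to non-normality of regression tests. Biometrika 49, 93–106.

G. Calhoun (2011). Hypothesis testing in linear regression when $k/n$ is large. J. Econometrics 165, 163–174.

W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv. Math. 280, 643–689.

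J. Hájek (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. Ann. Math. Statist. 32, 506–523.

W. Hoeffding (1951). A combinatorial central limit theorem. Ann. Math. Statist. 22, 558–566.

N. Neumeyer, H. Dette and E.-R. Nagel (2004). Bootstrap tests for the error distribution in linear and nonparametric regression models. Preprint, Ruhr-Universität Bochum.

J. Rochon, M. Gondan and M. Kieser (2012). To test or not to test: preliminary assessment of normality when comparing two independent samples. BMC Med. Res. Methodol. 12, 81.

W. R. Schucany and H. K. T. Ng (2006). Preliminary goodness-of-fit tests for normality do not validate the one-sample Student t. Comm. Statist. Theory Methods 35, 2275–2286.

I. Shamsudheen and C. Hennig (2023). Should we test the model assumptions before running a model-based test? J. Data Sci. Statist. Vis. 3.

B. S. Tsirelson (1975). The density of the distribution of the maximum of a Gaussian process. Theory Probab. Appl. 20, 847–856.

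L. Xia, O. Y. Feng, Y. Feng, M. Xu and R. J. Samworth (2026). Is the regression F-test doubly robust? arXiv:2609.39905.
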